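# SWEEPS AND MEMORY IN THE ASSIGNMENT PROBLEM ON A LINE OR CIRCLE

Claude

*Autonomous unpublished manuscript*

Let sources $S$ and destinations $T$, with $|S|\ge|T|$ and $n$ points in all, lie on a segment or a circle. Every destination is to be given its own source, at least total distance. Karp and Li [1] solved this problem in linear time when the points are presented in order, and Aggarwal et al. [2] simplified their method. The method keeps tables of linear size. We ask how far this memory can be reduced if the ordered list of points is read-only and may be swept $p$ times, **each time in either direction**.

We prove that $\Omega(\sqrt n/p)$ bits are necessary. The bound is unconditional and allows randomization. It holds for integer coordinates below $5n$, and it applies both to writing out an optimal assignment and to finding just the parity of its cost. Conversely, for polynomially bounded integer coordinates and $2\le p\le n^{1/4}$, we compute the cost deterministically in $(\sqrt n/p)\log^{O(1)}n$ bits, with all sweeps in one direction. In that range, then, the trade-off for the cost is determined up to logarithmic factors. A single sweep in a prescribed direction needs $\Omega(n)$ bits.

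We know of no earlier memory bound for this problem with ordered input. Square-root lower bounds for sweeps in *one* direction are known for convex hulls of sorted points [3], and for checking parentheses and priority queues [4–7]. We borrow from [4] the plan of using $\sqrt n$ blocks of size $\sqrt n$. For parentheses and priority queues, however, one reverse sweep makes the memory polylogarithmic [4, 7], so those arguments cannot cover both directions. The streaming XOR lemma of [8] also concerns one direction. Nor can we cut the list at one point and use two-party communication, since every such cut is cheap (Section 3). The main new step is Theorem 3, an XOR lemma for two machines that read in opposite directions.

## 1. The cost of an assignment

The points are distinct integers in $(0,X)$. On the circle, $0$ and $X$ are identified. Put $e=|S|-|T|$, and take from [1] the height function
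$$H(t)=|S\cap(0,t]|-|T\cap(0,t]|.$$
We use Theorems 1 and 5 of [1]: if $e=0$, the optimal cost is $\int_0^X|H|$ on the segment and $\min_{h\in\mathbb Z}\int_0^X|H-h|$ on the circle. These hold for real coordinates, and by continuity also when points coincide or lie at $0$ or $X$.

### A general instance

For an integer $k$, called a *level*, and $t\in[0,X]$, define
$$c_k(t)=\int_0^t \mathbf 1\{H\ge k\}+\int_t^X\mathbf 1\{H<k\}.$$
Thus $c_k$ has slope $+1$ where $H\ge k$ and slope $-1$ elsewhere. Let $C_k$ be its minimum and $z_k$ its leftmost minimizer. Put
$$R(h)=\int_0^X(h-H)^++\int_0^X(H-h-e)^++\sum_{k=h+1}^{h+e}C_k. \tag{1}$$
The next lemma is essentially the theory of [1] in a form convenient here.

**Lemma 1:**

(a) On any fixed closed interval, the leftmost minimizer of $c_k$ is nondecreasing in $k$.

(b) The optimal cost is $R(0)$ on the segment and $\min_hR(h)$ on the circle. On the segment, the $k$th smallest unused source of any optimal assignment minimizes $c_k$.

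(c) The difference $\Delta(k)=R(k)-R(k-1)$ is nondecreasing and satisfies
$$\Delta(k)=[c_k(0)-C_k]-[c_{k+e}(X)-C_{k+e}]. \tag{2}$$
Hence $R$ is least at $h^*=\max\{k:\Delta(k)\le0\}$, and $|h^*|\le n$.

**Proof:** The function
$$c_{k+1}(t)-c_k(t)=\int_t^X\mathbf 1\{H=k\}-\int_0^t\mathbf 1\{H=k\}$$
is nonincreasing in $t$. So, for $t<t'$, the difference $c_k(t)-c_k(t')$ is nondecreasing in $k$. This gives (a).

For (b), add $e$ destinations $t_1\le\dots\le t_e$ anywhere in $[0,X]$. This cannot lower the optimal cost. It leaves the cost unchanged if they are placed on the unused sources of an optimal assignment. The enlarged instance is balanced and has height $H-G$, where $G(t)=|\{i:t_i\le t\}|$. For integers $a$ and $0\le b\le e$,
$$|a-b|=(-a)^++(a-e)^++\sum_{i=1}^e\big|\mathbf 1\{a\ge i\}-\mathbf 1\{b\ge i\}\big|.$$
Therefore $\int|H-h-G|$ is the right side of (1) with each $C_{h+i}$ replaced by $c_{h+i}(t_i)$. By (a), the choice $t_i=z_{h+i}$ is allowed, and it minimizes all these terms at once. Both assertions of (b) follow.

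Equation (2) follows from (1) by subtraction. Its right side is
$$\max_t\,[c_k(0)-c_k(t)]+\min_t\,[c_{k+e}(t)-c_{k+e}(X)],$$
and both terms are nondecreasing in $k$. Finally, $\Delta(-n)\le0$ and $\Delta(n+1)=X$. □

### The hard instances

Fix $N\ge1$. A *block* is specified by a left half $A=(\alpha,x)$ and a right half $B=(\beta,y)$, where $\alpha,\beta\in\{1,\dots,N\}$ and $x,y\in\{0,1\}^{2N}$. Write $j=\alpha+\beta$. For $k=1,\dots,2N$ put
$$a_k=8N+4(2\alpha-k)+2x_k,\qquad b_k=8N+4(k-2\beta)+3-2y_k .$$
The block has destinations $d_k=16N-k$, *left sources* $u_k=d_k-a_k$, and *right sources* $w_k=d_k+b_k$. Direct substitution gives
$$0<u_1<\dots<u_{2N}<d_{2N}<\dots<d_1<w_1<\dots<w_{2N}<30N .$$
The first $2N$ points depend only on $A$, and the other $4N$ only on $B$. Define the *sign* of the block to be
$$\chi=(-1)^{\,j-1+x_jy_j}.$$

A *chain* consists of $m$ blocks, the $i$th translated by $30N(i-1)$. It may be padded with further sources at $30Nm+1,30Nm+2,\dots$.

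**Theorem 1:** Consider a chain on a segment, with signs $\chi_1,\dots,\chi_m$. If an optimal assignment has cost $V$ and leaves $V'$ left sources unused, then
$$(-1)^V=(-1)^{V'}=\chi_1\cdots\chi_m .$$

**Proof:** Across a block, $H$ rises by $2N$, falls by $2N$, and rises by $2N$ again. So $0\le H\le e$, and $V=\sum_{k=1}^eC_k$. A level belonging to the padding has $C_k=0$, attained only at its padding source. Every other level is crossed in just one block.

Number the levels of a block from $1$ to $2N$, and use the block's own coordinates. Level $k$ is crossed upward at $u_k$, downward at $d_k$, and upward at $w_k$. The only local minima of $c_k$ are therefore
$$c_k(u_k)=b_k,\qquad c_k(w_k)=a_k .$$
Now
$$a_k-b_k=8(j-k)+2x_k+2y_k-3 .$$
This is never zero. It is positive for $k<j$ and negative for $k>j$. For $k=j$ it is positive exactly when $x_j=y_j=1$.

So the minimum is at $u_k$ for exactly $j-1+x_jy_j$ levels. By Lemma 1(b), this is the number of unused left sources in the block. Since every $b_k$ is odd and every $a_k$ is even, it is also the number of odd $C_k$ in the block. □

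A reader with little memory who crosses a block from the left can learn $j$ in time to note $y_j$, but has already passed $x_j$. A reader coming from the right can note $x_j$ but has already passed $y_j$. The cost depends on the product of these two bits.

## 2. The lower bound

The input is the ordered list of coordinates, each marked as a source or a destination. The numbers $|S|,|T|,X$ are known in advance. A *sweep* reads the list from one end to the other.

An algorithm with $s$ bits has at most $2^s$ states. Its next state may be any function of its present state, the item read, the position of that item, and the number of the sweep. It chooses the direction of each sweep from its state when the sweep begins, and its answer from its final state. A randomized algorithm is a probability distribution on such algorithms, so random bits are stored free of charge.

In this section all the $\alpha,\beta,x,y$ in a chain are independent and uniform, unless we say otherwise. Put
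$$q(\sigma)=\frac12+\sqrt{\frac{\sigma\ln2}{2N}} .$$

### The case of one sweep

We begin with the standard bound for the indexing problem.

**Lemma 2:** Let $x$ be uniform in $\{0,1\}^{2N}$, let $j$ be uniform on a fixed set of $N$ indices, and let $f(x)$ take at most $2^\sigma$ values. Then
$$\mathbb E_j\sum_\varphi\max_{t\in\{0,1\}}\Pr_x[x_j=t,\ f(x)=\varphi]\le q(\sigma).$$

**Proof:** Let $t(\varphi,j)$ attain the maximum, and put $Y_\varphi=\sum_j(-1)^{x_j+t(\varphi,j)}$. The left side equals $\frac12+\frac1{2N}\mathbb E\,Y_{f(x)}$. Each $Y_\varphi$ is a sum of $N$ independent uniform signs. So for $\lambda>0$,
$$\exp\big(\lambda\,\mathbb E\max_\varphi Y_\varphi\big)\le\sum_\varphi\mathbb E\exp(\lambda Y_\varphi)\le2^\sigma\exp(\lambda^2N/2).$$
Optimizing $\lambda$ gives $\mathbb E\max_\varphi Y_\varphi\le\sqrt{2N\sigma\ln2}$. □

**Theorem 2:** Suppose an algorithm makes one sweep in a prescribed direction, and finds the parity of the optimal cost with probability at least $2/3$ on every $n$-point instance on a segment of length $5n$. Then it uses at least $\lfloor n/6\rfloor/13$ bits. The same holds on a circle of length $10n$.

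**Proof:** Take one block with $N=\lfloor n/6\rfloor$, padded to $n$ points. All points lie in $(0,5n)$, so their distances on the circle and on the segment agree.

For a left-to-right sweep, fix $\alpha=1$ and $y=(1,\dots,1)$. By Theorem 1, the parity and $\beta$ determine $x_j$. Fix the algorithm's random choices, and let $f(x)$ be its state after the left sources. Lemma 2 bounds its success probability by $q(s)$. Thus $q(s)\ge2/3$, which gives $s\ge N/13$. For the other direction, fix $\beta=1$ and $x=(1,\dots,1)$ instead. □

### The case of two opposite sweeps

For a real matrix $M$ with rows $\varphi$ and columns $\psi$, define
$$\|M\|=\max_\nu\sum_\varphi\Big(\sum_\psi\nu(\psi)M(\varphi,\psi)^2\Big)^{1/2},$$
where $\nu$ ranges over the probability distributions on the columns. This norm has two descriptions, one suited to each direction of reading. The argument is a finite version of the change of density familiar from Maurey's factorization theorems [9].

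**Lemma 3:** Let $M\ne0$.

(a) There are a distribution $\nu$ on the columns and a matrix $K$, with $\sum_\psi K(\varphi,\psi)^2\le1$ for every $\varphi$, such that
$$\|M\|=\sum_{\varphi,\psi}\sqrt{\nu(\psi)}\,K(\varphi,\psi)M(\varphi,\psi).$$

(b) There are a distribution $\pi$ on the rows and a matrix $L$, with $\sum_\varphi L(\varphi,\psi)^2\le1$ for every $\psi$, such that
$$M(\varphi,\psi)=\|M\|\sqrt{\pi(\varphi)}\,L(\varphi,\psi).$$

**Proof:** On zero rows of $M$ let $K,L,\pi$ vanish, and discard those rows. Let $\nu$ attain the maximum, and put
$$r_\varphi=\Big(\sum_\psi\nu(\psi)M(\varphi,\psi)^2\Big)^{1/2},\qquad c=\sum_\varphi r_\varphi=\|M\|.$$
Consider replacing $\nu$ by $(1-\varepsilon)\nu$ plus a mass $\varepsilon$ on one column $\psi$.

If $r_\varphi=0$, choose $\psi$ with $M(\varphi,\psi)\ne0$. Row $\varphi$ gains $\sqrt\varepsilon\,|M(\varphi,\psi)|$, while the other rows lose at most $\varepsilon c$ in total. For small $\varepsilon$ this contradicts maximality. So every $r_\varphi$ is positive.

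For any $\psi$, the derivative at $\varepsilon=0$ now exists and is nonpositive:
$$\sum_\varphi\frac{M(\varphi,\psi)^2-r_\varphi^2}{2r_\varphi}\le0,\qquad\text{that is,}\qquad\sum_\varphi\frac{M(\varphi,\psi)^2}{r_\varphi}\le c .$$
Take
$$K(\varphi,\psi)=\frac{\sqrt{\nu(\psi)}M(\varphi,\psi)}{r_\varphi},\qquad \pi(\varphi)=\frac{r_\varphi}c,\qquad L(\varphi,\psi)=\frac{M(\varphi,\psi)}{\sqrt{c\,r_\varphi}}.\qquad\square$$

**Theorem 3:** Let two deterministic machines, each with a fixed initial state and at most $2^\sigma$ states, read a random chain of $m$ blocks. One reads forward, the other reads backward, and each accepts or rejects according to its final state. Then
$$\big|\,\mathbb E[\chi_1\cdots\chi_m\,\mathbf 1\{\text{both accept}\}]\,\big|\le\big(\sqrt2\,q(\sigma)\big)^m. \tag{3}$$

**Proof:** Regard any padding as part of the last right half. Let $\mathcal F_i(\varphi)$ be the event that the forward machine is in state $\varphi$ after block $i$. Let $\mathcal G_i(\psi)$ be the event that the backward machine would accept if it were put in state $\psi$ just to the right of block $i$. Both events depend only on blocks $1,\dots,i$. Define
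$$M_i(\varphi,\psi)=\mathbb E\big[\chi_1\cdots\chi_i\,\mathbf 1_{\mathcal F_i(\varphi)}\mathbf 1_{\mathcal G_i(\psi)}\big].$$
The matrix $M_0$ has entries $0$ and $1$ and at most one nonzero row, so $\|M_0\|\le1$. The left side of (3) is at most the sum of the absolute values in one column of $M_m$, hence at most $\|M_m\|$. It suffices to prove
$$\|M_i\|\le\sqrt2\,q(\sigma)\,\|M_{i-1}\|. \tag{4}$$

Let block $i$ have halves $A,B$ and sign $\chi$. Denote the states at its left end, between its halves, and at its right end by subscripts $0,1,2$. For suitable functions $f_1,f_2,g_1,g_2$,
$$\varphi_1=f_1(\varphi_0,A),\quad\varphi_2=f_2(\varphi_1,B),\qquad\psi_1=g_2(\psi_2,B),\quad\psi_0=g_1(\psi_1,A). \tag{5}$$
Since the blocks are independent,
$$M_i(\varphi,\psi_2)=\sum_{\varphi_0}\mathbb E_{A,B}\big[\chi\,\mathbf 1\{\varphi_2=\varphi\}\,M_{i-1}(\varphi_0,\psi_0)\big],$$
where $\varphi_2$ and $\psi_0$ are given by (5). We may suppose both matrices nonzero. Apply Lemma 3(a) to $M_i$ and Lemma 3(b) to $M_{i-1}$. This gives $\|M_i\|=\Theta\,\|M_{i-1}\|$, where
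$$\Theta=\sum_{\varphi_0,\psi_2}\sqrt{\pi(\varphi_0)\nu(\psi_2)}\;\mathbb E_{A,B}\big[\chi\,L(\varphi_0,\psi_0)\,K(\varphi_2,\psi_2)\big].$$

We separate $x$ from $y$ by specifying the two middle states. For fixed $\alpha,\beta,\varphi_0,\varphi_1,\psi_1,\psi_2$, put
$$I(x)=\mathbf 1\{f_1(\varphi_0,A)=\varphi_1\},\qquad I'(y)=\mathbf 1\{g_2(\psi_2,B)=\psi_1\},$$
and, for $t=0,1$,
$$U_t=\mathbb E_x\big[\mathbf 1\{x_j=t\}\,I(x)\,L(\varphi_0,g_1(\psi_1,A))\big],$$
$$W_t=\mathbb E_y\big[\mathbf 1\{y_j=t\}\,I'(y)\,K(f_2(\varphi_1,B),\psi_2)\big].$$
Below, an unmarked sum runs over $\varphi_0,\varphi_1,\psi_1,\psi_2$. We have
$$\Theta=\mathbb E_{\alpha,\beta}\,(-1)^{j-1}\sum\sqrt{\pi(\varphi_0)\nu(\psi_2)}\;(U_0W_0+U_0W_1+U_1W_0-U_1W_1).$$
As in the usual discrepancy bound for the inner product, we use the fact that $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has operator norm $\sqrt2$. The last factor is therefore at most $\sqrt{2(U_0^2+U_1^2)(W_0^2+W_1^2)}$ in absolute value.

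The Cauchy–Schwarz inequality, applied to each $U_t$ and each $W_t$, gives
$$U_0^2+U_1^2\le P\Lambda,\qquad W_0^2+W_1^2\le P'\Gamma,$$
where
$$P=\max_t\mathbb E_x[\mathbf 1\{x_j=t\}I(x)],\qquad\Lambda=\mathbb E_x\big[I(x)\,L(\varphi_0,g_1(\psi_1,A))^2\big],$$
$$P'=\max_t\mathbb E_y[\mathbf 1\{y_j=t\}I'(y)],\qquad\Gamma=\mathbb E_y\big[I'(y)\,K(f_2(\varphi_1,B),\psi_2)^2\big].$$
Apply the inequality once more, this time pairing $P$ with $\Gamma$ and $P'$ with $\Lambda$:
$$\Theta\le\sqrt2\,\Big(\mathbb E_{\alpha,\beta}\sum\pi(\varphi_0)P\,\Gamma\Big)^{1/2}\Big(\mathbb E_{\alpha,\beta}\sum\nu(\psi_2)P'\Lambda\Big)^{1/2}. \tag{6}$$

In the first bracket, $P$ does not depend on $\psi_1$ or $\psi_2$, and
$$\sum_{\psi_1,\psi_2}\Gamma=\mathbb E_y\sum_{\psi_2}K(f_2(\varphi_1,B),\psi_2)^2\le1 .$$
For fixed $\alpha$ and $\varphi_0$, the index $j=\alpha+\beta$ is uniform on $N$ values. So Lemma 2 gives $\mathbb E_\beta\sum_{\varphi_1}P\le q(\sigma)$, and the first bracket is at most $q(\sigma)$.

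In the second bracket, $P'$ does not depend on $\varphi_0$ or $\varphi_1$, and
$$\sum_{\varphi_0,\varphi_1}\Lambda=\mathbb E_x\sum_{\varphi_0}L(\varphi_0,g_1(\psi_1,A))^2\le1 .$$
For fixed $\beta$ and $\psi_2$, Lemma 2 gives $\mathbb E_\alpha\sum_{\psi_1}P'\le q(\sigma)$. This bracket too is at most $q(\sigma)$, and (6) proves (4). □

### The case of p sweeps

**Theorem 4:** Let $n\ge6$ and $N=\lfloor\sqrt{n/6}\rfloor$. There is a distribution on $n$-point instances with integer coordinates in $(0,5n)$ that has the following properties, both on a segment of length $5n$ and on a circle of length $10n$. Consider any randomized algorithm with $s$ bits that makes $p$ sweeps in directions of its choice.

(a) If $ps\le N/25$, it finds the parity of the optimal cost with probability at most $\frac12+2^{-N/8}$.

(b) If $p(s+1)\le N/25$, the same bound holds for the probability that it lists the pairs of an optimal assignment, or the unused sources of one. Here items are given by their coordinates and written once each, in any order, on a write-only tape.

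**Proof:** Take a random chain of $N$ blocks, padded to $n$ points. It lies in $(0,5n)$, so distances on the segment and on the circle agree. By averaging, we may suppose the algorithm deterministic.

Call the sequence $\tau=(\tau_1,\dots,\tau_p)$ of states at the ends of the sweeps the *trace*, and let $\tau_0$ be the initial state. There are at most $2^{ps}$ traces. A trace determines the answer and the direction of every sweep.

Fix $\tau$. An input has trace $\tau$ exactly when, for every $i$, sweep $i$ started in state $\tau_{i-1}$ ends in state $\tau_i$. One forward machine can test this for all the forward sweeps by running them side by side. One backward machine can do the same for the backward sweeps. Each has at most $2^{ps}$ states.

Sum (3) over all traces and use Theorem 1. For optimal cost $V$, this gives
$$\big|\mathbb E(-1)^{V+\text{answer}}\big|\le2^{ps}\big(\sqrt2\,q(ps)\big)^N .$$
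If $ps\le N/25$, then $q(ps)<5/8$. Since $5\sqrt2/8<2^{-1/6}$, the right side is at most $2^{N/25-N/6}\le2^{-N/8}$. This proves (a).

For (b), one more bit of memory records the parity of the total length of the pairs written, or of the number of left sources written. A left source is recognized from its coordinate alone, since the destinations are fixed. By Theorem 1, a correct list then yields the parity of $V$. □

An algorithm that may turn around in the middle of the list is also covered. It can store the turning point, walk idly to the end, and return. Thus an algorithm that makes at most $p-1$ turns and succeeds with probability $2/3$ has $p(s+\log n)=\Omega(\sqrt n)$.

**Corollary 1:** Let $H_0,\dots,H_{X-1}$ be integers in which consecutive terms differ by at most $1$. Computing the exact $L_1$ isotonic regression error
$$\min_{G_0\le\dots\le G_{X-1}}\sum_t|H_t-G_t|$$
with probability $2/3$, in $p$ sweeps of the sequence in either direction, requires $\Omega(\sqrt X/p)$ bits.

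**Proof:** Take $H_t=H(t)$ for the chains of Theorem 4, with $n=\lfloor X/5\rfloor$. Some optimal $G$ takes only values of the data, so it is integral and lies in $[0,e]$. The proof of Lemma 1(b) then shows that the error is $R(0)$. Each half block determines a fixed stretch of the sequence, so the proofs of Theorems 3 and 4 apply unchanged. □

## 3. Computing the cost

A *word* has $O(\log X)$ bits, and all sweeps now go from left to right. For any one level, a single sweep finds $C_k$, $z_k$ and $\Delta(k)$ in $O(1)$ words. For an interval $J$ of levels and a known point $t$, the same is true of
$$\sum_{k\in J}c_k(t)=\int_0^t|\{k\in J:k\le H\}|+\int_t^X|\{k\in J:k>H\}|. \tag{7}$$

These facts explain why no single cut could prove Theorem 4. Two parties holding the two sides of a point $t$ can use binary search to find $h^*$ and the last level with $z_k\le t$. The sum (1) then splits into two parts, one known to each. They exchange only $O(\log n)$ words.

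### The case p = 2

**Lemma 4:** Given $r$ disjoint intervals $J$, each of at most $g$ levels, all the sums $\sum_{k\in J}C_k$ can be found in two sweeps with $O(r+g)$ words.

**Proof:** The first sweep finds $t_J=z_{\min J}$ and $t'_J=z_{\max J}$ for every $J$. By Lemma 1(a), the windows $[t_J,t'_J]$ have disjoint interiors, and for $k\in J$,
$$C_k=c_k(t_J)+\min_{t\in[t_J,t'_J]}\big(c_k(t)-c_k(t_J)\big).$$
The second sweep sums the first terms by (7). It finds the second terms in $O(g)$ words while crossing the window, and then reuses those words for the next window. □

**Theorem 5:** On the segment or the circle, the optimal cost can be found deterministically in two sweeps with $O(\sqrt n)$ words.

**Proof:** Let $g=\lceil\sqrt n\rceil$. On the segment, cut $\{1,\dots,e\}$ into $O(\sqrt n)$ intervals of at most $g$ levels and use Lemma 4.

On the circle, apply Lemma 4 to the $O(\sqrt n)$ intervals $(ig,(i+1)g]$ that meet $[-n,2n]$. In the first sweep, also evaluate $\Delta$ at the multiples of $g$ in $[-n-g,n+g]$. This gives an $h_0$ with $h_0\le h^*<h_0+g$. In the second sweep, also compute $\Delta(h)$ and the two integrals of (1) for these $g$ candidates $h$. Compute $C_k$ as well for every $k$ within $2g$ of $h_0$ or of $h_0+e$.

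Now $h^*$ is known. The range $(h^*,h^*+e]$ consists of whole intervals and of levels that were treated individually. □

### The case p > 2

Dividing the levels into $p/2$ groups and applying Lemma 4 to each would need about $\sqrt{n/p}$ words. To come near $\sqrt n/p$, we first compute a sum in which a few levels are treated wrongly, and then correct those levels. The first stage keeps a stack of merged summaries, a device used in [10] and [4].

**Theorem 6:** For $2\le p\le n^{1/4}$, the optimal cost on the segment or the circle can be found deterministically in at most $p$ left-to-right sweeps with $O(\sqrt n\,\log^{3/2}n\,/\,p)$ words.

**Proof:** If $p$ is less than a large constant times $\log n$, use Theorem 5. Otherwise take $h=0$ on the segment, or find $h=h^*$ on the circle by binary search in $O(\log n)$ sweeps. Let $\mathcal K$ be the set of levels in $(h,h+e]$. One more sweep gives the integrals in (1) and $\sum_{k\in\mathcal K}c_k(0)$. It remains to find $\sum_{k\in\mathcal K}(C_k-c_k(0))$.

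*The tree.* The points cut $[0,X]$ into $n+1$ gaps. Append gaps of length zero until their number is the next power of two, $n'$. Let $g$ be the power of two in $(p/16,p/8]$. Let $r$ be the least power of two with $gr\ge\sqrt{n'\log_2n'}$. Write $n'=2^Dgr$, and build a complete binary tree of height $D$ whose leaves are runs of $gr$ consecutive gaps.

A node $v$ covers an interval $[t_v,t'_v]$. Put
$$\delta_v(k)=c_k(t'_v)-c_k(t_v),\qquad\mu_v(k)=\min_{t\in[t_v,t'_v]}c_k(t)-c_k(t_v).$$
We want $\sum_{k\in\mathcal K}\mu_{\rm root}(k)$. If $v$ has children $v_0,v_1$, then
$$\delta_v=\delta_{v_0}+\delta_{v_1},\qquad\mu_v=\min(\mu_{v_0},\ \delta_{v_0}+\mu_{v_1}). \tag{8}$$
Say that $k$ *goes left* at $v$ if the first term attains this minimum, and *goes right* otherwise. By Lemma 1(a), every level going left is below every level going right.

An *$\ell$-cell* is a set of levels of the form $(i2^\ell g,(i+1)2^\ell g]$. At a node of height $\ell\ge1$, an $\ell$-cell is *split* if it contains levels going both ways. At most one cell is split there. Whether a cell goes left, goes right or is split can be read from its two extreme levels. The *verdict* of the node gives this classification for all $\ell$-cells, and by monotonicity it occupies $O(1)$ words.

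Put $\tilde\mu_v=\mu_v$ at the leaves. At a node of height $\ell\ge1$, put
$$\tilde\mu_v(k)=\begin{cases}\tilde\mu_{v_0}(k)&\text{if the $\ell$-cell of $k$ goes left},\\ \delta_{v_0}(k)+\tilde\mu_{v_1}(k)&\text{if it goes right},\\ 0&\text{if it is split}.\end{cases} \tag{9}$$

*The uncorrected sum.* Fix a residue class modulo $g$, and let $\mathcal K'$ be its intersection with $\mathcal K$. The *summary* of a node $v$ of height $\ell$ gives, for each $\ell$-cell $J$:

- the values of $\delta_v$ and $\mu_v$ at the two extreme levels of $J$;
- the sums of $\delta_v$ and of $\tilde\mu_v$ over $J\cap\mathcal K'$.

On the gaps of $v$, the function $H$ ranges over at most $2^\ell gr$ consecutive integers. This range meets at most $r+1$ of the $\ell$-cells. In any other $\ell$-cell, all the $c_k$ have the same constant slope throughout $v$. No part of such a cell is split at or below $v$, so $\tilde\mu_v=\mu_v$ there, and its entries follow from the slope and the length of $v$. A summary can therefore be stored in $O(r)$ words, including $t_v$, $t'_v$ and the range of $H$.

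The summary of a leaf is computed while crossing it. Only $O(r)$ of the $0$-cells come within $gr$ of the height at entry, and each requires at most three levels to be followed.

An $\ell$-cell is the union of two $(\ell-1)$-cells. So (8) and (9) give the summary and the verdict of a node from the summaries of its children. We merge siblings as soon as both are complete, and thus hold $O(D+1)$ summaries at a time.

One sweep with $O(r\log n)$ words therefore produces each verdict in turn, and ends with $\sum_{k\in\mathcal K'}\tilde\mu_{\rm root}(k)$. In $g$ sweeps we obtain $\sum_{k\in\mathcal K}\tilde\mu_{\rm root}(k)$.

*The correction.* Send a level $k$ down from the root, left or right as above, and *stop* it at the first node where its cell is split. All levels of a $0$-cell travel together. By (8) and (9), $\mu(k)-\tilde\mu(k)$ is constant along the route. It is zero if $k$ reaches a leaf. Every node on the route contains $z_k$, so if $k$ stops at $v$, then
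$$\mu_{\rm root}(k)-\tilde\mu_{\rm root}(k)=\mu_v(k)=C_k-c_k(t_v). \tag{10}$$

A $0$-cell that stops at a node $v$ of height $\ell$ is the $i$th $0$-cell of the split cell of $v$, for some $i\le2^\ell$. The number of candidate pairs $(v,i)$ is
$$\sum_{\ell=1}^D2^{D-\ell}2^\ell=\frac{Dn'}{gr}\le gr .$$
The list of candidates does not depend on the input. Treat it in at most $g$ batches of at most $r$ pairs.

For each batch, repeat the summary sweep. For every pair $(v,i)$ in the batch, retain $t_v$ and the verdicts of $v$ and its ancestors. This takes $O(r\log n)$ words. It tells us which pairs name a $0$-cell $J$ that really stops at $v$, and which cell that is. These cells are distinct, since a cell stops only once. By Lemma 4 and (7), two more sweeps sum (10) over all the sets $J\cap\mathcal K$.

The total number of sweeps is at most $4g+O(\log n)\le p$. The memory is $O(r\log n+g)$ words. This is within the stated bound, because $r=O(\sqrt{n\log n}/p)$ and $g\le p\le\sqrt n/p$. □

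**Corollary 2:** For polynomially bounded integer coordinates and $2\le p\le n^{1/4}$, the memory needed to find the optimal cost in $p$ sweeps is $\sqrt n/p$ bits, up to a factor $\log^{O(1)}n$. This holds on the segment and on the circle, whether or not randomization and reverse sweeps are allowed.

The lower bound comes from the surplus of sources. When $e=0$, a constant number of words suffices, with one sweep on the segment and $O(\log n)$ sweeps on the circle. For $p>n^{1/4}$, Theorem 4 remains valid, but we do not know whether it stays sharp.
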